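# The Average Age of Information at a Shared Edge Server Is #P-Hard to Compute to High Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ sources reach an edge server through dedicated bufferless exponential transmitters, the traffic that interferes with a tagged source is a superposition of $N-1$ two-state processes. The known exact methods for the age of information (AoI) then use exponentially many states. We show that the computational difficulty belongs to the problem itself: computing the average AoI to $b$ bits, with $b$ given in unary, is #P-hard. This holds for every fixed finite-buffer Markovian edge server that treats all sources alike and can deliver a packet. It holds even when all rates of the interfering sources lie in an arbitrarily small fixed interval around one. For polynomially bounded rates, a #P oracle also suffices, so the classification is tight. In contrast, the mean peak AoI at the bufferless preemptive exponential server can be computed to $b$ bits in polynomial time. The hardness concerns high precision and does not exclude efficient approximations of fixed accuracy.

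## 1 Introduction

Devices that offload time-critical computations to a common edge server compete for it. The freshness of one device's results, measured by the age of information (AoI), therefore depends on the traffic of all the others. For Markovian systems, the average AoI can be obtained with stochastic hybrid systems [2] or absorbing Markov chains (AMC) [3]. If the other sources are Poisson at the server, they can often be merged into one stream, and the cost of the analysis does not grow with their number [2], [4], [5].

Merging fails once each source has its own transmitter in front of the server. Reference [6] handles this with a Poisson approximation, in the tradition of work on superposed renewal processes [7], [8]. Akar, Bastopcu, Ulukus and Başar [1] describe the interference by a Markov modulated Poisson process (MMPP) with $2^{N-1}$ states, and reduce it to two states by the method of [9]. They observe that the cost of the exact analysis is exponential in $N$. A large state space does not by itself make a quantity hard to compute, however. It leaves room for a product form, a small determinant, or a rapidly convergent sequence of reduced models.

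In this work, we prove that no such method computes the average AoI in time polynomial in the input length and the number of requested bits, unless $\mathrm{FP}=\#\mathrm P$. The result covers the preemptive server of [1]. It also covers every other fixed finite-buffer Markovian server that treats the sources alike and can deliver a packet, whatever its discipline, number of processors or phase-type service law. We give a matching upper bound for polynomially bounded rates. We also show that the mean peak AoI (PAoI) in the system of [1], which is defined on the same state space, is computable in polynomial time.

Earlier hardness results on AoI concern the optimization of schedules and trajectories [10], [11], and [12] treats the control of queueing networks. The closest result we know on performance evaluation is the #P-completeness of blocking probabilities in loss networks [13]. In these works, a graph or a network is part of the input. Here there is one fixed server and no control, and each independent source is described by two numbers.

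The reduction encodes a graph in the covariance function of the interference and recovers its number of cliques from the average AoI. It borrows three ideas: counting reductions by interpolation [14], the Sidon-set embedding of a graph in a translation-invariant graph [15], and the Motzkin–Straus relation between cliques and quadratic forms [16]. We also use a standard two-time-scale elimination and the moment–cumulant formula. The forms in which we need these tools are proved below.

## 2 Two-State Interference Processes

Source-$n$, $2\le n\le N$, generates Poisson packets at rate $\lambda_n$ and has a bufferless transmitter of rate $\mu_n$. Its phase (idle or busy) has generator $L_n$, and its packet emissions are described by $D_n$:

$$
L_n=\begin{bmatrix}-\lambda_n&\lambda_n\\ \mu_n&-\mu_n\end{bmatrix},\qquad
D_n=\begin{bmatrix}0&0\\0&\mu_n\end{bmatrix}\quad\text{or}\quad D_n=\begin{bmatrix}0&0\\ \mu_n&0\end{bmatrix}.
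$$

Entry $(i,j)$ of $D_n$ is the rate of emitting a packet while moving from phase $i$ to phase $j$. The first choice is the *MMPP model* of [1]. The second, the *departure model*, is the actual output of the transmitter, which becomes idle at each emission. These are different processes, and all our results hold for both.

Let $\pi_n$ be the stationary vector of $L_n$. The superposition is described by $L=\bigoplus L_n$, $D=\bigoplus D_n$ and $\pi=\bigotimes\pi_n$. With $\mathbf 1$ a column of ones, put

$$
\Pi=\mathbf 1\pi,\qquad Z=\int_0^\infty (e^{Lt}-\Pi)\,dt .
$$

Then $\pi Z=0$, $Z\mathbf 1=0$ and $-ZL=I-\Pi$. If all these rates lie in $[1/2,2]$, then $\|e^{Lt}-\Pi\|\le 2Ne^{-t}$ in the maximum row sum norm, and $\|L\|,\|D\|,\|Z\|\le 4N$.

For $\tau_1\le\dots\le\tau_d$, define the moment

$$
\mathcal M(\tau_1,\dots,\tau_d)=\pi De^{L(\tau_2-\tau_1)}D\cdots e^{L(\tau_d-\tau_{d-1})}D\mathbf 1 .
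$$

The cumulants $\kappa_n$ of source-$n$ are defined recursively by writing its own moments as $\sum_{\mathcal P}\prod_{B\in\mathcal P}\kappa_n(\tau_B)$, where $\mathcal P$ runs over the set partitions of the indices. Expanding the Kronecker sums in $\mathcal M$ assigns each index to a source, and each assignment contributes a product of single-source moments. Hence

$$
\mathcal M(\tau_1,\dots,\tau_d)=\sum_{\mathcal P}\prod_{B\in\mathcal P}\Big(\sum_{n=2}^N\kappa_n(\tau_B)\Big). \tag{1}
$$

Write $\lambda_n=\gamma(\frac12-s)$ and $\mu_n=\gamma(\frac12+s)$, and call this a source of type $(\gamma,s)$. Its first cumulant is its emission rate $\gamma(\frac14-s^2)$. A direct calculation gives its second cumulant, or covariance function, at lag $t$:

$$
\gamma^2e^{-\gamma t}\cdot\begin{cases}\frac1{16}+\frac s4-s^3-s^4&\text{(MMPP model)},\\[2pt] -\frac1{16}+\frac{s^2}2-s^4&\text{(departure model)}.\end{cases} \tag{2}
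$$

## 3 System Model

The tagged source-1 generates Poisson packets at rate $\lambda_1$. Its transmitter and the edge server together form a fixed finite Markovian system that runs at speed $\sigma$. A source-1 packet is *old* if it was generated before time 0, and *new* otherwise.

A state in the finite set $\mathcal S$ records the service phases and the packets present, each labeled interfering, old or new. The set $\mathcal S_0$ of states without new packets contains the empty state $0$. Arrivals of interfering, old and new packets act through stochastic matrices $A$, $A_o$ and $A_*$, respectively. Internal transitions have sub-generator $\sigma S$, where absorption means that the monitor receives a new packet. All four matrices have rational entries. We assume the following.

- **(S1)** Row $0$ of $S$ is zero. From every other state, internal transitions lead to $0$ or to absorption.
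- **(S2)** The set $\mathcal S_0$ is closed under $S$, $A$ and $A_o$, and there is no absorption from it.

For $\xi\ge0$, the matrix $G(\xi)=S+\xi(A-I)$ describes the system under Poisson interference of rate $\xi\sigma$. Apart from absorption, it has one recurrent class, which contains $0$ and lies in $\mathcal S_0$. Let $p(\xi)$ be its stationary row vector, and let $q(\xi)$ be the column of probabilities of never being absorbed. Then

$$
h(\xi)=1-p(\xi)A_*q(\xi)
$$

is the probability that a lone source-1 packet is received. Our last assumption is that interference affects this probability.

- **(S3)** $h(0)>0$, and $h$ is not constant.

Suppose that a finite-buffer server treats all sources alike and can deliver a packet that arrives when it is empty. Then (S3) is automatic. Indeed, $\sigma\xi h(\xi)$ is its throughput under Poisson input, which is bounded in $\xi$, so $h(\xi)\to0$ as $\xi\to\infty$. The system of [1] with $\mu_1=\sigma$ satisfies (S1)–(S3), with $h(\xi)=1/(1+\xi)$.

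Let $\Delta_1$ be the stationary AoI of source-1. The age at time $t$ exceeds $t$ exactly when no new packet has been received by time $t$. Thus $\Delta_1$ has the law of the absorption time. Omitting Kronecker products with identity matrices, put

$$
Q_\bullet=\sigma S+D\otimes(A-I)+L+\lambda_1(A_\bullet-I),\qquad \bullet\in\{o,*\}.
$$

Let $\alpha$ be the stationary vector of $Q_o$, which is supported on the states without new packets. Then

$$
\mathbb E[\Delta_1]=\alpha u,\qquad Q_*u=-\mathbf 1. \tag{3}
$$

## 4 Main Results

An instance consists of $N$, positive rational rates written in binary, and an integer $b$ written in unary. Its *size* is its total length. To compute a quantity *to $b$ bits* is to return it with relative error at most $2^{-b}$.

**Theorem 1.** *Fix a system satisfying (S1)–(S3), either interference model, and $\varepsilon\in(0,1/2]$. Computing $\mathbb E[\Delta_1]$ to $b$ bits is #P-hard under polynomial-time Turing reductions. It remains so on instances with*

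$$
\lambda_n,\mu_n\in[1-\varepsilon,1+\varepsilon]\quad(n\ge2),\qquad \sigma=\Theta(N),\qquad\lambda_1=\Theta(1/N).
$$

**Theorem 2.** *Fix a system satisfying (S1)–(S3). If all input rates lie in $[1/R,R]$, then $\mathbb E[\Delta_1]$ can be computed to $b$ bits with a #P oracle, in time polynomial in $R$ and the size.*

**Theorem 3.** *In the system of [1], whose edge server is bufferless, preemptive and exponential, the mean PAoI of source-1 can be computed to $b$ bits in time polynomial in the size. This holds for arbitrary positive rational rates.*

Under a Markovian interference model of order $M$, equation (3) is a linear system of order $O(M)$. Theorem 1 therefore limits model reduction.

**Corollary 4.** *In the setting of Theorem 1, suppose that a method constructs a rational Markovian interference model of order $M$ that reproduces $\mathbb E[\Delta_1]$ to $b$ bits, in time polynomial in $M$ and the size. Then $M$ is not polynomially bounded in the size unless $\mathrm{FP}=\#\mathrm P$. Under the exponential time hypothesis [17], there is $c>0$ such that $M\ge 2^{\mathrm{size}^c}$ on infinitely many instances.*

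For the last assertion, note that Theorem 1 reduces 3-SAT to polynomially many instances of polynomial size. For small enough $c$, failure of the bound would give a subexponential algorithm for 3-SAT.

## 5 Analytical Method

This section proves Theorem 1. Constants may depend on the fixed system and on $\varepsilon$, which we may take to be rational. Write $x=1/\sigma$, $\lambda=\lambda_1$ and

$$
F(x,\lambda)=\frac1{\lambda\,\mathbb E[\Delta_1]}.
$$

### 5.1 Expansion of the average AoI

Call a power series in $x,\lambda$ *regular* if each coefficient of $x^d\lambda^j$ is a finite linear combination of words in $D,L,Z,\Pi$ with at most $d$ letters $D$. The words and their coefficients must not depend on the interfering sources. Call the series *negligible* if these words have at most $d-1$ letters $D$.

We use the same terms for block matrices of such series, and after multiplication by $\pi$ or $\mathbf 1$. Regular series form a ring in which the negligible ones form an ideal, and $x$ is negligible. For scalar series, closure under products follows from $(\pi X\mathbf 1)(\pi Y\mathbf 1)=\pi X\Pi Y\mathbf 1$. We write $\equiv$ for equality up to a negligible series.

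**Lemma 5.** *The function $h$ is rational, with rational coefficients. There are constants $c_0,K>0$ such that, whenever all interfering rates lie in $[1/2,2]$, the function $F$ extends analytically to $|x|,|\lambda|\le c_0/N$, with $|F|\le K$. It is regular, and*

$$
F\equiv\sum_{r\ge1}(-\lambda)^{r-1}\,\pi\, h(xD)\big(Z\,h(xD)\big)^{r-1}\mathbf 1. \tag{4}
$$

*Proof.* For $\xi\ge0$, zero is an algebraically simple eigenvalue of $G$, and $pq=1$. Hence $qp=\operatorname{adj}G/\operatorname{tr}\operatorname{adj}G$. Since $q_0=p\mathbf 1=1$, the functions $p,q,h$ and

$$
W=(qp-G)^{-1}-qp
$$

are rational over $\mathbb Q$ and analytic at $0$. They satisfy $WG=GW=qp-I$ and $Wq=0$. By (S2), $p$ vanishes outside $\mathcal S_0$, $q$ equals one on $\mathcal S_0$, and the rows of $W$ indexed by $\mathcal S_0$ are supported on $\mathcal S_0$.

Let $\mathbf G,\mathbf p,\mathbf q,\mathbf W$ be the block matrices obtained by substituting $xD$ for $\xi$. They satisfy the same identities, and they are uniformly bounded when $N|x|$ is small. With $V_\bullet=L+\lambda(A_\bullet-I)$, we have $xQ_\bullet=\mathbf G+xV_\bullet$.

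The interference has stationary law $\pi$, so $\alpha\mathbf q=\pi$. Multiplying $\alpha(\mathbf G+xV_o)=0$ on the right by $\mathbf W$ gives

$$
\alpha=\pi\mathbf p\,(I-xV_o\mathbf W)^{-1}. \tag{5}
$$

Put $v=\mathbf pu$ and $\Gamma=(I-x\mathbf WV_*)^{-1}$. Multiplying $(\mathbf G+xV_*)u=-x\mathbf 1$ on the left by $\mathbf W$, and separately by $\mathbf p$, gives

$$
u=\Gamma(\mathbf qv+x\mathbf W\mathbf 1),\qquad \mathbf pV_*\Gamma\mathbf q\,v=-y,\qquad y:=\mathbf 1+x\mathbf pV_*\Gamma\mathbf W\mathbf 1. \tag{6}
$$

At $\lambda=0$, the product $\mathbf pV_*\Gamma\mathbf q$ involves only blocks indexed by $\mathcal S_0$. On these blocks $L\mathbf q=\mathbf qL$ and $\mathbf W\mathbf q=0$, so the product equals $L$. We can therefore write

$$
\mathbf pV_*\Gamma\mathbf q=L-\lambda J
$$

with $J$ regular. The first term of the Neumann series for $\Gamma$ contributes $\mathbf pV_*\mathbf q=L-\lambda h(xD)$. The term of order $j\ge1$ has an explicit factor $x^j$, and contributes at most $(j+1)(K'N|x|)^j$ to $\|J\|$ for a constant $K'$. Thus $J\equiv h(xD)$ and $J=h(0)I+O(N|x|)$.

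Multiplying $(\lambda J-L)v=y$ by $\Pi+\lambda Z$ now yields

$$
\lambda v=(I-\Pi+\Pi J+\lambda ZJ)^{-1}(\Pi+\lambda Z)y. \tag{7}
$$

The matrix being inverted is within $O(N|x|+N|\lambda|)$ of $I-\Pi+h(0)\Pi$, whose inverse $I-\Pi+\Pi/h(0)$ is bounded. By (5)–(7), $\lambda\mathbb E[\Delta_1]$ is analytic, regular, and equal to $1/h(0)+O(N|x|+N|\lambda|)$. Taking $c_0$ small and rational proves every claim except (4).

Dropping negligible terms gives $\lambda\mathbb E[\Delta_1]\equiv\pi v_0$, where

$$
\big(I-\Pi+\Pi h(xD)+\lambda Zh(xD)\big)v_0=\mathbf 1 .
$$

Applying $\pi$ shows that $\pi h(xD)v_0=1$. It follows that $(I+\lambda Zh(xD))v_0=(\pi v_0)\mathbf 1$. Hence

$$
1/(\pi v_0)=\pi h(xD)(I+\lambda Zh(xD))^{-1}\mathbf 1,
$$

which is (4). ∎

### 5.2 Isolating the covariance of the interference

The rational function $h$ is nonconstant and bounded on $[0,\infty)$, so it has a complex pole $\xi_*$. Let $a\ge1$ be its order, and write $(a)_d=a(a+1)\cdots(a+d-1)$.

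Consider multigraphs $m=(m_{ij})_{i\le j}$ with $k$ edges on the ordered vertices $1,\dots,r$. Loops are allowed and count twice in the degrees $d_i(m)$. Put

$$
\operatorname{sym}(m)=\prod_{i\le j}m_{ij}!\,\prod_i2^{m_{ii}}.
$$

Let $\mathcal G_{r,k}$ consist of those $m$ in which, for every $i<r$, some edge joins $\{1,\dots,i\}$ to $\{i+1,\dots,r\}$. For a function $C$ with finite norm $\|C\|_*=\sup_{t\ge0}e^t|C(t)|$, define

$$
I_m(C)=\int_{0=\tau_1<\tau_2<\dots<\tau_r}\ \prod_{i\le j}C(\tau_j-\tau_i)^{m_{ij}}\,d\tau_2\cdots d\tau_r,
$$

$$
U(C)=\sum_{m\in\mathcal G_{r,k}}\frac{\prod_i(a)_{d_i(m)}}{\operatorname{sym}(m)}\,I_m(C). \tag{8}
$$

Every gap is crossed by an edge, so $|I_m(C)|\le\|C\|_*^k$.

A *balanced pair* consists of two finite groups of sources, labeled $+$ and $-$, with rational rates in $[1-\varepsilon,1+\varepsilon]$ and equal total emission rates. Its *covariance difference* is the sum of (2) over group $+$ minus the sum over group $-$.

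**Lemma 6.** *Let $C$ be the covariance difference of a balanced pair. With an oracle for the restricted instances of Theorem 1, $U(C)$ can be computed to absolute error $2^{-b}$ in time polynomial in $r$, $k$, $b$ and the description length of the pair.*

*Proof.* Let the interference consist of $M_0$ sources of type $(2,0)$, $M_+$ copies of group $+$, and $M_-$ copies of group $-$. Let $F_{r,d}$ be the coefficient of $\lambda^{r-1}x^d$ in $F$.

*Step 1: Taylor coefficients.* Put $\varrho=c_0/N$. Suppose that a function is analytic and bounded by $K$ on $|z|\le\varrho$, and interpolate it at $T$ equally spaced nodes $z_i\in[\varrho/8,\varrho/4]$. For $|z|\le\varrho/8$ and $|\zeta|=\varrho$, we have $|z-z_i|\le\frac12|\zeta-z_i|$. Hermite's remainder formula therefore bounds the interpolation error by $2K2^{-T}$ on the smaller disc. By Cauchy's estimate, the error in the $d$th Taylor coefficient is at most $2K2^{-T}(8/\varrho)^d$.

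The interpolation weights are rationals of polynomial bit length. Applying this procedure first in $x$ and then in $\lambda$ computes $F_{r,d}$ to any polynomial number of binary places. All queries have the form stated in Theorem 1.

*Step 2: Dependence on the multiplicities.* The matrix $-L$ is diagonalizable with nonnegative eigenvalues $\theta$. The matrices $L$, $\Pi$ and $Z$ are obtained from it by fixed scalar functions: respectively $-\theta$, the indicator of $\theta=0$, and $1/\theta$ with value zero at $\theta=0$.

Let $w$ be a word with $d'$ letters $D$. The moment (1) of order $d'$ is a linear combination of exponentials $\prod_ie^{-\theta_i(\tau_{i+1}-\tau_i)}$. By the spectral decomposition of $L$, we obtain $\pi w\mathbf 1$ by replacing each exponential by a fixed function of the $\theta_i$. Distinct exponentials are linearly independent, so this is a well-defined linear operation. It does not depend on the sources.

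Each factor in (1) is linear in $(M_0,M_+,M_-)$. Since $F$ is regular, $F_{r,d}$ is a polynomial of degree at most $d$ in these three variables. We recover it by interpolation on $\{1,\dots,d+1\}^3$. In this polynomial, substitute

$$
(M_0,M_+,M_-)=(2\xi,M,-M),
$$

and give $\xi$ weight one and $M$ weight two.

Because the pair is balanced, a singleton block in (1) now contributes exactly $\xi$. A block of size two contributes $MC(t)$, where $t$ is its lag, plus a multiple of $\xi$. Larger blocks contribute linear forms in $\xi$ and $M$. Thus a block contributes weight at most its size. Equality holds only for singletons and for the terms $MC(t)$ of pairs. In particular, negligible series contribute nothing of weight $d$ to $F_{r,d}$.

We may therefore read the terms of weight $d$ from (4). Replace its $i$th factor $Z$ by $e^{L(\tau_{i+1}-\tau_i)}$, so that all letters $D$ in the $i$th factor $h(xD)$ sit at time $\tau_i$. A partition into singletons and $k$ pairs determines a multigraph $m$ on these $r$ factors.

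Now restore the factors $Z$. If some gap is crossed by no pair, its exponent is $\theta=0$ and the term vanishes. Otherwise every gap is integrated over $(0,\infty)$, which gives $I_m(C)$.

If the $i$th factor supplies $n_i$ letters $D$, the number of partitions that produce $m$ is

$$
\frac1{\operatorname{sym}(m)}\prod_i\frac{n_i!}{(n_i-d_i(m))!}.
$$

Summing over $n_i$ against the Taylor coefficients of $h$, with a factor $\xi$ for each singleton, produces derivatives of $h$. Consequently, for every $j\ge0$,

$$
[\xi^jM^k]\,F_{r,j+2k}=(-1)^{r-1}[\xi^j]\,\mathcal T(\xi),\qquad 
\mathcal T(\xi)=\sum_{m\in\mathcal G_{r,k}}\frac{\prod_ih^{(d_i(m))}(\xi)}{\operatorname{sym}(m)}I_m(C). \tag{9}
$$

*Step 3: Moving to the pole.* Write $h=P_1/P_2$ in lowest terms, so that $\deg P_1\le\deg P_2$. Let $P_3$ be the squarefree part of $P_2$. Then $P_2P_3^dh^{(d)}$ is a polynomial of degree at most $(d+1)\deg P_2$. From the leading Laurent term of $h$, its value at $\xi_*$ is

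$$
P_1(\xi_*)\,\big(-P_3'(\xi_*)\big)^d\,(a)_d .
$$

Since $\sum_id_i(m)=2k$, the function $P_2^rP_3^{2k}\mathcal T$ is a polynomial of degree $O(r+k)$. Its coefficients follow from the first $O(r+k)$ coefficients in (9). Its value at $\xi_*$ is

$$
P_1(\xi_*)^r\,P_3'(\xi_*)^{2k}\,U(C).
$$

The prefactor is nonzero, and the fixed algebraic number $\xi_*$ can be approximated in polynomial time. This determines $U(C)$.

Each step is a linear map of polynomial dimension whose entries have magnitude at most $2^{\mathrm{poly}}$. Polynomially many bits therefore suffice throughout. ∎

Step 3 is what makes the reduction work for every server. The derivatives of $h$ may have arbitrary signs, but the weights in (8) are positive.

Let $w_1,\dots,w_r$ be independent Gamma variables with shape $a$ and rate one, so that $\mathbb E[w_i^d]=(a)_d$. Summed over *all* multigraphs with $k$ edges, the weighted integrands in (8) equal

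$$
\frac1{k!}\,\mathbb E\Big[\Big(\frac12\sum_{i,j}w_iw_j\,C(|\tau_i-\tau_j|)\Big)^k\Big] \tag{10}
$$

by the multinomial theorem. In particular, the weights in (8) sum to at most $\mathbb E[(\sum_i w_i)^{2k}]=(ar)_{2k}$. Replacing the $k$ factors in $I_m$ one at a time gives

$$
|U(C)-U(C')|\le k\,3^k(ar)_{2k}\,\|C-C'\|_*\qquad\text{if }\|C\|_*,\|C'\|_*\le3. \tag{11}
$$

### 5.3 Encoding a graph in a covariance function

Let $H$ be a graph on $\{1,\dots,\nu\}$, let $3\le r\le\nu$, and let $\operatorname{cl}(H)$ be its number of $r$-cliques. Put

$$
z_v=v+4\nu^2v^2+16\nu^4v^3,\qquad \Lambda_H=\{z_v-z_u:\ u<v,\ uv\text{ an edge of }H\}.
$$

A sum of three numbers $z_v$, read in base $4\nu^2$, determines the first three power sums of its indices. It therefore determines their multiset. It follows that a nonzero difference $z_v-z_u$ determines the pair $(u,v)$.

**Lemma 7.** *Exactly $2\operatorname{cl}(H)$ integer sequences $0=\ell_1<\dots<\ell_r$ have all their positive differences in $\Lambda_H$.*

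*Proof.* Write $\ell_i=z_{v_i}-z_{u_i}$ for $i\ge2$. If $2\le i<j$ and $\ell_j-\ell_i=z_v-z_u$, then $\{v_j,u_i,u\}=\{v_i,u_j,v\}$ as multisets. Suppose that $u_i\ne u_j$ and $v_i\ne v_j$. Then neither $v_j$ nor $u_i$ belongs to $\{v_i,u_j\}$. Both must be matched with the single remaining entry $v$, which is impossible.

Thus any two of the distinct pairs $(u_i,v_i)$ share a coordinate. This forces either all $u_i$ or all $v_i$ to be equal. The sequence is therefore a translate of $\{z_v:v\in X\}$ or of $\{-z_v:v\in X\}$ for an $r$-set $X$. Since differences determine their pairs, $X$ is a clique. Conversely, each clique gives these two sequences, and for $r\ge3$ the sequence determines both $X$ and the sign. ∎

Choose

$$
E=\binom r2,\qquad k=\nu^4E,\qquad\eta=1/z_\nu,\qquad\omega=1+96k^2\eta^{-2}.
$$

The integers $k$, $1/\eta$ and $\omega$ are polynomially bounded in $\nu$. Let $\psi(t)=t+e^{-t}-1$ and $\varphi=e^{-\omega\psi}$. The function $\psi$ is convex and nonnegative, and $t^2/6\le\psi(t)\le t^2$ for $|t|\le1$. Define

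$$
f_H(t)=\sum_{\ell\in\Lambda_H}\varphi(t-\eta\ell)\,\mathbb 1\{|t-\eta\ell|\le\eta/4\}.
$$

The summands have disjoint supports in $[3\eta/4,1]$. Thus $0\le f_H\le1$, $f_H(0)=0$ and $\|f_H\|_*\le e$.

**Lemma 8.** *For all sufficiently large $\nu$, there is a number $Y\ge1$, depending on $\nu,r,a$ but not on $H$, such that*

$$
\big|U(f_H)/Y-2\operatorname{cl}(H)\big|\le2^{-\nu^3}.
$$

*Proof.* Call a configuration $\tau$ *full* if $f_H(\tau_j-\tau_i)>0$ for all $i<j$. Each such difference is then within $\eta/4$ of some $\eta\ell_{ij}$ with $\ell_{ij}\in\Lambda_H$. For $1<i<j$, the integer $\ell_{1j}-\ell_{1i}-\ell_{ij}$ has absolute value at most $3/4$, so it is zero.

The full configurations are therefore exactly the points $\tau_i=\eta\ell_i+y_i$, where $\ell$ is a sequence from Lemma 7, $y_1=0$, and $|y_j-y_i|\le\eta/4$ for all $i,j$. On each of these disjoint regions, $f_H(\tau_j-\tau_i)=\varphi(y_j-y_i)$ for $i<j$. Each region thus contributes the same amount $Y$ to (8), and together they contribute $2\operatorname{cl}(H)Y$.

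All terms are nonnegative. To bound $Y$ from below, keep only the loopless multigraph with $m_{ij}=\nu^4$ for all $i<j$, whose degrees equal $2k/r$. Restrict the integral to $0\le y_i\le y_*:=\eta/(4\omega k)$. There the product of the $k$ factors $\varphi$ is at least $e^{-1}$. We use $(a)_d\ge d!$ and the multinomial bounds

$$
\frac{k!}{((\nu^4)!)^E}\ge\frac{E^k}{(k+1)^E},\qquad\frac{(2k)!}{((2k/r)!)^r}\le r^{2k}.
$$

They give

$$
Y\ge e^{-1}y_*^{\,r-1}\frac{((2k/r)!)^r}{((\nu^4)!)^E}\ge\frac{(2k)!}{k!}\Big(\frac{r-1}{2r}\Big)^ke^{-O(\nu^2\log\nu)}. \tag{12}
$$

In particular, $Y\ge1$ for large $\nu$.

Now let $\tau$ be a configuration that is not full. If one of its gaps exceeds one, every integrand in (8) vanishes, because some edge crosses that gap. The remaining configurations have volume at most one.

At such a configuration, $f_H$ vanishes on some pair of distinct indices. Merge the two corresponding variables $w_i$ into their sum. The quadratic form in (10) is then at most the second elementary symmetric function of $r-1$ nonnegative variables. Hence

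$$
\sum_{i<j}w_iw_jf_H(\tau_j-\tau_i)\le\frac{r-2}{2(r-1)}\Big(\sum_iw_i\Big)^2 .
$$

By (10) and $(ar)_{2k}\le(2k)!\,(2k+1)^{ar}$, these configurations contribute at most

$$
\frac{(2k)!}{k!}\Big(\frac{r-2}{2(r-1)}\Big)^k(2k+1)^{ar}.
$$

By (12), the ratio of this contribution to $Y$ is at most

$$
\Big(1-\frac1{(r-1)^2}\Big)^ke^{O(\nu^2\log\nu)}\le e^{-\nu^4/2+O(\nu^2\log\nu)}\le2^{-\nu^3}.\qquad∎
$$

### 5.4 Realization by nearly identical sources

**Lemma 9.** *In time polynomial in $\nu$, one can construct a balanced pair with covariance difference $C$, and a rational $\beta>0$, such that $\|C/\beta-f_H\|_*\le2^{-k^2}$.*

*Proof.* We make five approximations, each with error at most $2^{-k^2}/5$. At each stage there are polynomially many coefficients. They have magnitude at most $2^{\mathrm{poly}(\nu)}$ and can be computed in polynomial time to any polynomial number of binary places.

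*(i) Remove the indicators in $f_H$.* For $|y|>\eta/4$, we have $\psi(y)\ge\eta^2/96$. Also $y-\psi(y)\le1$ for all $y$. Hence $e^y\varphi(y)\le e^{1-k^2}$ for $|y|>\eta/4$, and the total error is at most $\nu^2e^{2-k^2}$.

*(ii) Pass to finitely many exponentials.* For $0\le\tau\le1$,

$$
\varphi(t-\tau)=e^{\omega(1+\tau)}\sum_{i\ge0}\frac{(-\omega e^\tau)^i}{i!}\,e^{-(\omega+i)t}.
$$

The terms with $i>T$ have total norm at most $e^{2\omega}\sum_{i>T}(e\omega)^i/i!$, so a polynomial $T$ suffices. We are left with a combination of functions $e^{-jt}$, where $2\le j\le\mathrm{poly}(\nu)$.

*(iii) Move all exponents to 2.* The Laguerre polynomials $\mathcal L_i$ satisfy

$$
\sum_{i\ge0}z^i\mathcal L_i(y)=\frac{e^{-yz/(1-z)}}{1-z}\quad(|z|<1),\qquad |\mathcal L_i(y)|\le e^{y/2}\quad(y\ge0);
$$

see [18, (5.1.9) and (7.21.3)]. Therefore

$$
e^{-jt}=\frac2j\sum_{i\ge0}\Big(1-\frac2j\Big)^ie^{-2t}\mathcal L_i(2t),
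$$

and the terms with $i\ge T$ have total norm at most $(1-2/j)^T$. Truncating at a polynomial $T$ leaves $e^{-2t}$ times a polynomial in $t$.

*(iv) Return to exponentials.* Replace each $t^i$ by $((1-e^{-\zeta t})/\zeta)^i$. This changes $t^i$ by at most $i\zeta t^{i+1}$, so it changes $e^{-2t}t^i$ by at most $i\zeta(i+1)!$ in norm. A sufficiently small $\zeta=2^{-\mathrm{poly}(\nu)}$ gives a sum $\sum_jc_je^{-\gamma_jt}$ with rational $\gamma_j\in[2,2+\varepsilon/2]$. Round the $c_j$ to rationals within the same error allowance.

*(v) Realize each term by four sources.* Compare two sources of types $(\gamma,3s)$ and $(\gamma,4s)$ with two sources of types $(\gamma,5s)$ and $(\gamma,0)$. Their total emission rates are exactly equal, since $3^2+4^2=5^2$. By (2), their covariance difference is $\gamma^2g(s)e^{-\gamma t}$, where

$$
g(s)=\begin{cases}s/2+34s^3+288s^4&\text{(MMPP model)},\\ 288s^4&\text{(departure model)}.\end{cases}
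$$

In both cases $g(0)=0$, and $g$ is strictly increasing for $s\ge0$.

Choose $\beta=2^{-\mathrm{poly}(\nu)}$ so that $\beta|c_j|\le g(\varepsilon/25)$ for all $j$. By bisection, find rational $s_j\in[0,\varepsilon/25]$ such that $\gamma_j^2g(s_j)/\beta$ approximates $|c_j|$ to the required accuracy. If $c_j\ge0$, put the first two sources in group $+$ and the other two in group $-$. Otherwise do the reverse. The groups have equal emission rates, and all rates lie in $[1-\varepsilon,1+\varepsilon]$. ∎

### 5.5 Proof of Theorem 1

Counting the satisfying assignments of a monotone 2-CNF formula is #P-complete [14]. These assignments are the vertex covers of a graph, and their complements are the cliques of the complementary graph. Hence computing $\operatorname{cl}(H)$ from $(H,r)$ is #P-hard. The cases of $r\le2$ or bounded $\nu$ can be handled directly.

Given $H$ and $r$, construct $C$ and $\beta$ by Lemma 9. By Lemma 6, the oracle lets us compute $U(C/\beta)=\beta^{-k}U(C)$ to any polynomial number of binary places. By (11), this differs from $U(f_H)$ by at most $2^{-k^2+O(k\log k)}$. Since $Y\ge1$, Lemma 8 shows that we obtain a number

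$$
\widehat U_H=Y\big(2\operatorname{cl}(H)+\delta_H\big),\qquad|\delta_H|\le2^{1-\nu^3}.
$$

Repeat the computation for the graph $H_0$ consisting of one $r$-clique and $\nu-r$ isolated vertices. It has the same $Y$, and $\operatorname{cl}(H_0)=1$. As $\operatorname{cl}(H)\le2^\nu$, the integer nearest to $\widehat U_H/\widehat U_{H_0}$ is $\operatorname{cl}(H)$. ∎

## 6 Upper Bounds

### 6.1 Proof of Theorem 2

Uniformize both chains in (3) at a sufficiently large integer rate $\Omega=O(NR)$, and put $P_\bullet=I+Q_\bullet/\Omega$.

From any state, absorption is possible within a bounded number of steps: the system empties, receives a new packet, and delivers it. This uses (S1) and $h(0)>0$. Each of these steps has probability at least $1/\mathrm{poly}(N,R)$. Hence $\|P_*^T\|\le2\cdot2^{-T/\mathrm{poly}(N,R)}$.

Next, couple two copies of the $P_o$ chain, started from $\alpha$ and from $\pi\otimes\delta_0$, where $\delta_0$ is the point mass at the empty state. Give them the same interference path, the same source-1 arrivals and the same epochs for internal steps. By (S1), a run of $|\mathcal S|$ internal steps empties both copies with probability bounded away from zero. Such a run has probability at least $1/\mathrm{poly}(N,R)$, so the coupling time has a tail bound of the same form.

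Since $\mathbb E[\Delta_1]\ge1/\lambda_1\ge1/R$, it follows that

$$
\frac1\Omega\sum_{j<T}(\pi\otimes\delta_0)P_o^{T}P_*^{j}\mathbf 1
$$

gives $\mathbb E[\Delta_1]$ to $b$ bits for some $T$ polynomial in $N$, $R$ and $b$. After multiplication by a common denominator, this is a sum over paths of polynomial length. Each summand is a nonnegative integer computable in polynomial time. Such a sum is a #P function. ∎

### 6.2 Proof of Theorem 3

A source-1 packet that reaches the edge server and needs service time $t$ is received exactly when no packet arrives there in the next $t$ time units. Its transmitter has just become idle, and the other sources are independent and stationary. Define

$$
\chi(t)=\sigma e^{-\sigma t}\;[1\ \ 0]\,e^{(L_1-D_1)t}\mathbf 1\;\prod_{n=2}^N\pi_ne^{(L_n-D_n)t}\mathbf 1,
$$

where $L_1,D_1$ are the departure-model matrices of source-1. The packet is received with probability $\int_0^\infty\chi$. Given reception, its time at the edge server has density proportional to $\chi$.

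Its time in the transmitter is exponential with rate $\lambda_1+\mu_1$, independently of what follows. Source-1 packets reach the edge server at rate $(1/\lambda_1+1/\mu_1)^{-1}$. A peak $\Phi_1$ is the system time of a received packet plus the time until the next reception. Therefore

$$
\mathbb E[\Phi_1]=\frac1{\lambda_1+\mu_1}+\frac{1/\lambda_1+1/\mu_1+\int_0^\infty t\chi(t)\,dt}{\int_0^\infty\chi(t)\,dt}. \tag{13}
$$

Let $B$ be the size of the instance, so that all rates lie in $[2^{-B},2^B]$. We have

$$
\sigma e^{-(\sigma+\sum_n\mu_n)t}\le\chi(t)\le\sigma e^{-\sigma t}.
$$

Thus absolute accuracy $2^{-O(B)}$ in the two integrals suffices. They may also be restricted to $[2^{-cB},2^{cB}]$ for a constant $c$. Split this range into $O(B)$ intervals $[\tau,2\tau]$.

Each $2\times2$ matrix $X=L_n-D_n$ has real nonpositive eigenvalues. Its Schur form gives $\|e^{Xt}\|_2\le1+\|X\|_2|t|$ for $\operatorname{Re}t\ge0$. Hence $|\chi|\le2^{\mathrm{poly}(B)}$ on the disc with center and radius $3\tau/2$. The Taylor series at that center converges on $[\tau,2\tau]$ with ratio $1/3$, so polynomially many terms suffice.

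These terms are obtained by multiplying $N+1$ truncated series, whose coefficients require only scalar and $2\times2$ exponentials. Integrating the resulting polynomials evaluates (13) in polynomial time. ∎

## 7 Examples

The table lists some servers covered by Theorem 1. In each case, source-1 may use a preemptive transmitter whose rate is any fixed positive rational multiple of $\sigma$.

| Edge server | $h(\xi)$ | Pole $\xi_*$ |
|---|---|---|
| Bufferless exponential, preemptive [1] or blocking | $1/(1+\xi)$ | $-1$ |
| Exponential FCFS with room for $K$ packets | $1-\xi^K/\sum_{j\le K}\xi^j$ | $e^{2\pi i/(K+1)}$ |
| $c$ exponential processors with blocking | $1-\frac{\xi^c}{c!}\big/\sum_{j\le c}\frac{\xi^j}{j!}$ | any root of the denominator |
| Preemptive, Erlang-$a$ service of mean $1/\sigma$ | $(1+\xi/a)^{-a}$ | $-a$, of order $a$ |

Two further examples mark the limits of the theorem. If source-1 has preemptive priority, then $h$ is constant and the AoI does not depend on the interference. Assumption (S3) therefore cannot simply be dropped.

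If all interfering sources are identical, it suffices to record how many are busy, and (3) can be solved exactly in polynomial time. Theorem 1 shows that allowing any fixed positive spread of rates makes high-precision evaluation #P-hard.

## 8 Conclusion

For every fixed finite Markovian system satisfying (S1)–(S3), computing the average AoI to a prescribed number of bits under heterogeneous two-state interference is #P-hard. For polynomially bounded rates, a #P oracle also suffices. In the preemptive system of [1], the mean peak AoI is computable in polynomial time. The two standard freshness metrics therefore differ in complexity there unless $\mathrm{FP}=\#\mathrm P$.

The reduction needs polynomially many bits of precision, so it does not exclude running times polynomial in $N$ and the reciprocal of the error. It also does not show that the full cost $2^{\Omega(N)}$ is necessary. That question remains open, as does hardness when the tagged source has rates comparable to those of the other sources.

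## References

[1] N. Akar, M. Bastopcu, S. Ulukus and T. Başar, "Modeling interfering sources in shared queues for timely computations in edge computing systems," arXiv:2408.01327, 2024.

[2] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[3] N. Akar and E. O. Gamgam, "Distribution of age of information in status update systems with heterogeneous information sources: An absorbing Markov chain-based approach," *IEEE Commun. Lett.*, vol. 27, 2023.

[4] Y. Inoue and M. Mandjes, "Characterizing the age of information with multiple coexisting data streams," arXiv:2404.15623, 2024.

[5] N. Akar and S. Ulukus, "Distribution of age of information in the Erlang loss system," arXiv:2609.39667, 2026.

[6] S. Aggarwal, M. A. uz Zaman, M. Bastopcu, S. Ulukus and T. Başar, "Fully decentralized task offloading in multi-access edge computing systems," arXiv:2404.02898, 2024.

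[7] S. L. Albin, "On Poisson approximations for superposition arrival processes in queues," *Management Science*, vol. 28, 1982.

[8] L. H. Y. Chen and A. Xia, "Poisson process approximation for dependent superposition of point processes," *Bernoulli*, vol. 17, 2011.

[9] H. Heffes, "A class of data traffic processes: Covariance function characterization and related queuing results," *Bell Syst. Tech. J.*, vol. 59, 1980.

[10] Q. He, D. Yuan and A. Ephremides, "Optimal link scheduling for age minimization in wireless systems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[11] V. Tripathi, R. Talak and E. Modiano, "Age optimal information gathering and dissemination on graphs," arXiv:1901.02178, 2019.

[12] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

[13] G. Louth, M. Mitzenmacher and F. Kelly, "Computational complexity of loss networks," *Theoret. Comput. Sci.*, vol. 125, 1994.

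[14] L. G. Valiant, "The complexity of enumeration and reliability problems," *SIAM J. Comput.*, vol. 8, 1979.

[15] B. Codenotti, I. Gerace and S. Vigna, "Hardness results and spectral techniques for combinatorial problems on circulant graphs," *Linear Algebra Appl.*, vol. 285, 1998.

[16] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

[17] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[18] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
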